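# Whom to Abort? Competitive Resolution of Conflict Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The transactional conflict problem of Alistarh, Haider, Kübler and Nadiradze asks how long a chain of $k$ transactions should wait for its head before the system aborts either the head or everyone behind it. We ask *which* transactions to abort when any of them may be chosen, every remaining running time is unknown, and the cost is counted until the whole chain has been resolved. We assume a fixed, known, acyclic wait-for graph, which a transaction leaves when it commits or aborts.

For chains and forests with equal abort costs, the optimal competitive ratio is $(1+o(1))\ln k/\ln\ln k$, for both deterministic and randomized strategies. For forests with arbitrary known abort costs it is still $\Theta(\log k/\log\log k)$. By contrast, every hybrid of "requestor wins" and "requestor aborts" has ratio $\Omega(\sqrt k)$ on a chain. If a transaction may wait for several others, the optimal ratio for equal abort costs jumps to $k^{1/3}$, up to a factor $O(\log^{4/3}k)$. This last upper bound assumes unrestricted computation.

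## 1 Introduction

Many online problems weigh a cost that accrues over time against a one-time payment that stops it. The basic example is ski rental [11, 12]. Alistarh, Haider, Kübler and Nadiradze [1] identified this trade-off in transactional memory. A running transaction blocks $k-1$ others, and the system grants it a grace period before resorting to an abort. Under *requestor wins* the running transaction is aborted, and under *requestor aborts* the blocked ones are. For requestor wins, they obtain a constant competitive ratio for every $k$.

Their accounting of a conflict ends when the head of the chain leaves. In a chain, however, this releases only the second transaction. Its running time is also unknown, and the other $k-2$ transactions continue to wait. Once this is counted, a third move becomes useful: aborting a transaction in the *middle* lets the two parts of the chain proceed in parallel. We call the task of choosing both the victims and the abort times the *victim selection problem*.

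**Contribution.** We prove the following for a fixed, known, acyclic wait-for graph on $k$ transactions.

- On a chain with equal abort costs, every combination of requestor wins and requestor aborts has ratio $\Omega(\sqrt k)$. Every strategy, even a randomized one, has ratio at least $(1-o(1))\ln k/\ln\ln k$ (Section 4).
- On forests with equal abort costs, a simple deterministic strategy matches the latter bound, including its leading constant (Section 5.1).
- On forests with arbitrary abort costs, a deterministic strategy based on fixed ranks has ratio $O(\log k/\log\log k)$, independently of the costs (Section 5.2).
- On general acyclic graphs with equal abort costs, every randomized strategy has ratio $\Omega(k^{1/3})$. A deterministic strategy with unrestricted computation has ratio $O(k^{1/3}\log^{4/3}k)$ (Section 6).

**Techniques.** If a long chain stalls while the offline optimum pays little, the optimum must have cut the chain close to its head. Our strategy therefore aborts a transaction about a $1/r$ fraction of the way down. Roughly, either the optimum pays a $1/r$ fraction of our waiting cost, or we trap one of its victims in a chain that is $r$ times shorter. Balancing $r$ against $\log_r k$ gives the ratio.

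For general graphs we combine two strategies. When the optimum is about $s$, one eliminates candidates for the optimal *set of victims* and has ratio $O(s\log^3k)$. The other builds an approximate envelope of all plausible *running times* and has ratio $O(\sqrt{k\log k/s})$. The bounds meet near $s=k^{1/3}$.

**Implications.** The authors of [1] suggest alternating between requestor wins and requestor aborts. In our model no such hybrid is close to optimal on long chains. The results also separate exclusive from shared ownership. If each blocked transaction waits for one exclusive owner, the graph is a forest and the ratio is sublogarithmic. If writers can wait for sets of readers, any acyclic graph can occur and the ratio is polynomial.

## 2 Related Work

The closest work is [1], whose cost functions are special cases of ours. It also gives a constant bound for a whole execution, in a model where the online and offline strategies face the same conflicts. Our lower bounds do not contradict this, because here one decision changes who is blocked at the next. Multislope ski rental [14] offers several purchases, but has a single unknown duration.

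Restarting blocked transactions to shorten chains is an established database technique, notably in wait-depth limited concurrency control [7]. Tian et al. [15] use the number of dependent transactions to order lock grants. Jain, Hajiaghayi and Talwar [10] select victims offline to break deadlocks. Guerraoui, Herlihy and Pochon [9] analyze contention managers for makespan. Garg et al. [8] study non-clairvoyant scheduling under precedence constraints that cannot be removed. We know of no earlier competitive analysis of our problem.

On forests, victim selection resembles online hitting set [2], with penalties, for downward paths. Even and Smorodinsky [6] show that the deterministic ratio for hitting connected subgraphs equals the vertex ranking number, which is $\lfloor\log_2k\rfloor+1$ for a path. Nested intervals and the choice of an extreme-ranked vertex both appear in their work, and we use both ideas. We get below $\log k$ because a running transaction delays all of its descendants at once.

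Section 6 uses the halving algorithm from online learning [13]. Its main step uses the standard two-hop decomposition of a path [3], in an argument similar in spirit to the depth-robust graphs of Erdős, Graham and Szemerédi [5]. The envelope is built by iterated doubling, as in Clarkson's reweighting method [4].

## 3 Model and Preliminaries

### 3.1 Conflict and Cost Models

An instance is an acyclic directed graph $G$ on $k\ge2$ transactions, where an arc $u\to w$ means that $w$ waits for $u$. Transaction $v$ has a known abort cost $B_v>0$ and an unknown, finite remaining time $D_v\ge0$.

A transaction is *live* until it commits or aborts, and *gone* afterwards. A live transaction *waits* if it has a live in-neighbor, and *runs* otherwise. It commits after running for $D_v$. We call $G$ a *forest* if every in-degree is at most one, and then use the usual terms parent, child and subtree.

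A strategy knows $G$, observes commits, and may abort any live transaction at any time. Each waiting transaction costs $1$ per unit of time. Aborting $v$ costs $B_v$ plus the time for which $v$ has run since time $0$. When abort costs are equal, we scale them to $1$.

A strategy has *ratio* $c$ if its expected cost is at most $c\cdot\mathrm{OPT}$ on every instance fixed in advance, where $\mathrm{OPT}$ is the least cost achievable with knowledge of $D$. We write $B(S)=\sum_{v\in S}B_v$ and $\log=\log_2$.

**Additional Assumptions.** No arcs are added during the execution. As in [1], the abort cost accounts for re-execution, and we regard any conflict of the restarted attempt as a separate instance. Simultaneous events are processed one at a time. Our strategies act after all commits due at the current instant, while our lower bounds also allow actions between them.

### 3.2 The Offline Optimum

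For a set $S$ of transactions and a nonnegative vector $d$, let
$$W_S(d)=\sum_{w\notin S}\ \max_{P}\sum_{v\in P\setminus\{w\}}d_v ,$$
where $P$ ranges over the paths of $G-S$ that end at $w$. This quantity is monotone and subadditive in $d$, and does not increase when $S$ grows.

**Lemma 1.** *Fix a time interval of an execution. Let $A$ be the set of transactions gone at its start, and let $d_v$ be the time for which $v$ runs in it. If $w$ waits for time $\tau>0$ in the interval, then $G-A$ has a path ending at $w$ whose other vertices have total $d$-weight at least $\tau$. Hence the total waiting in the interval is at most $W_S(d)$ for every $S\subseteq A$.*

*Proof.* We use induction along a topological order. Transaction $w$ waits during the first $\tau$ time units, so some in-neighbor $v$ is live throughout them. If $v$ waits for time $\tau'$ in the interval, then $\tau'+d_v\ge\tau$. Append $w$ to the path for $v$, or to $v$ alone if $\tau'=0$. ∎

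**Lemma 2.** $\mathrm{OPT}=\min_S\,\bigl(B(S)+W_S(D)\bigr)$.

*Proof.* By Lemma 1, aborting $S$ at time $0$ costs at most $B(S)+W_S(D)$. Conversely, suppose an execution aborts exactly $S$. The transactions on any path of $G-S$ run to completion one after another, so the waiting cost is at least $W_S(D)$. ∎

## 4 Victim Selection on a Chain

### 4.1 Requestor Wins and Requestor Aborts

Consider a chain $T_1\to\dots\to T_k$ with abort cost $B$. Suppose only $T_1$ has positive remaining time, say $D$. Letting it commit costs $(k-1)D$. Aborting it at time $x$ costs $kx+B$, and aborting all the others at time $x$ costs $(k-1)(x+B)$. These are the cost functions of [1]. For general remaining times, these two kinds of abort do not suffice.

**Proposition 3.** *On a chain of $k\ge4$ transactions with equal abort costs, suppose a strategy can only abort the running transaction or abort all waiting transactions. Then its ratio is at least $\lfloor\sqrt k\rfloor/2$, even if it knows $D$.*

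*Proof.* Let $m=\lfloor\sqrt k\rfloor\le k/2$. Give $T_1,\dots,T_m$ remaining time $2/k$, and the others $0$. Aborting $T_{m+1}$ shows that $\mathrm{OPT}\le1+m^2/k\le2$.

If the strategy aborts all waiting transactions while one of $T_1,\dots,T_m$ is live, it pays at least $k-m\ge m$. Otherwise each of $T_1,\dots,T_m$ is either aborted or delays at least $k/2$ transactions by $2/k$. The cost is again at least $m$. ∎

### 4.2 A Lower Bound for All Strategies

**Theorem 4.** *On a chain of $k$ transactions with equal abort costs, every randomized strategy has ratio at least $(1-o(1))\ln k/\ln\ln k$.*

*Proof.* By Yao's principle [16], it suffices to analyze deterministic strategies on a random instance. Let $k$ be large, and set
$$m=\lceil\ln k\rceil,\qquad q=\lceil\ln k\cdot\ln\ln k\rceil,\qquad h=\lfloor\log_qk\rfloor,\qquad p=\frac{m+1}{q-m-1}.$$

Let $I_0$ consist of the first $q^h$ transactions. For $j=1,\dots,h$, divide $I_{j-1}$ into $q$ equal consecutive blocks, and choose $I_j$ uniformly among blocks $2,\dots,q-m$. Let $Z_j$ be the union of the next $m$ blocks, and put $J_j=I_j\cup Z_j$.

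The intervals $J_j$ are nested, and the sets $Z_j$ are disjoint. Given the earlier choices, a fixed transaction lies in $J_j$ with probability at most $p$.

Let $a_j$ be the first transaction of $I_j$. These transactions are distinct. Give $a_j$ remaining time $1/|Z_j|$, and give all other transactions remaining time $0$. After aborting $a_h$, each other $a_j$ blocks fewer than $|I_j|=|Z_j|/m$ transactions. Therefore
$$\mathrm{OPT}\le1+h/m=1+o(1).$$

Say that $J_j$ is *opened* when its first member leaves, by commit or abort. All $h$ intervals are eventually opened. Until $J_j$ is opened, all its members except $a_j$ wait. If a commit opens it, then $a_j$ ran to completion while all of $Z_j$ waited, at cost $1$. Since the $Z_j$ are disjoint, the number of intervals opened by commits is at most the waiting cost.

Let $E_j$ be the event that some abort opens $J_j$ without opening any $J_i$ with $i<j$. The choices after $I_j$ affect only remaining times in $I_j\setminus\{a_j\}$, and none of these transactions runs before $J_j$ is opened. Hence $E_j$, and the victim of that abort, are determined by $I_1,\dots,I_j$. Given these, the victim lies in $J_{j+t}$ with probability at most $p^t$.

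The expected number of intervals opened by aborts is thus at most
$$\sum_j\frac{\Pr[E_j]}{1-p}\le\frac{\mathbb E[\text{number of aborts}]}{1-p}.$$
It follows that the expected cost is at least $(1-p)h=(1-o(1))\ln k/\ln\ln k$. ∎

## 5 Analysis for Forests

Fix a minimizer $S$ in Lemma 2. Let $n_S(u)$ be the number of proper descendants of $u$ in $G-S$, with $n_S(u)=0$ for $u\in S$. In a forest,
$$W_S(D)=\sum_uD_u\,n_S(u).\tag{1}$$

Both strategies below have the following property: a victim that has run had a waiting child for the whole of its run. Distinct transactions have distinct children, so the running time wasted by aborts is at most the total waiting time. Thus
$$\text{cost}\le B(\text{victims})+2\cdot(\text{total waiting time}).\tag{2}$$

### 5.1 Equal Abort Costs

Fix $r\ge2$ and $\varepsilon>0$. A *live tree* is a component of the forest of live transactions. Its *load* is its size minus one, which is the number of its waiting transactions. At time $0$, each live tree $C$ of load $N\ge1$ starts the following *phase*.

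1. Wait for a grace period of $\varepsilon/N$.
2. If some live tree $C'\subseteq C$ now has load $N'>N/2$, abort the deepest vertex $x$ of $C'$ whose subtree in $C'$ has more than $(1-1/r)N'$ vertices.
3. Start a *child phase* for each remaining live tree inside $C$ that has positive load.

At most one tree $C'$ qualifies in step 2. Since $r\ge2$, the vertices meeting the size condition form a path from its root, so $x$ is well defined. Loads decrease strictly from a phase to its children, so the process terminates.

**Theorem 5.** *On forests with equal abort costs, this strategy has ratio at most*
$$\max\Bigl\{(1+2\varepsilon)(2+\log_rk)+2\varepsilon\log k,\ \ \frac{2r(1+2\varepsilon)}{\varepsilon}\Bigr\}.$$
*For large $k$, the choices $\varepsilon=(\ln\ln k)^{-2}$ and $r=\ln k/(\ln\ln k)^4$ give ratio $(1+o(1))\ln k/\ln\ln k$.*

*Proof.* By (2), we may charge each phase twice its waiting time, plus $1$ if it aborts. The charge is at most $1+2\varepsilon$ with an abort, and at most $2\varepsilon$ without.

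The *share* of a phase on $C$ is $\sum_{u\in C}d_un_S(u)$, where $d_u$ is the time for which $u$ runs in the phase. By (1), the shares sum to at most $W_S(D)$.

If $S\cap C$ is nonempty and lies entirely in the tree of one child phase, call that child the *heir*. There are five cases.

*Case 1: $S\cap C\neq\emptyset$ and there is no heir.* If one such phase descends from another, its set $S\cap C$ is a proper subset of the other's. If neither descends from the other, their sets are disjoint. These sets are therefore distinct, nonempty and laminar, so there are at most $2|S|$ such phases.

*Case 2: there is an heir, and no abort.* The heir has load at most $N/2$. Each member of $S$ lies in at most $\log k$ such phases. Their total charge is at most $2\varepsilon|S|\log k$.

*Case 3: there is an abort, and an heir of load less than $N/r$.* Each member of $S$ lies in at most $\log_rk$ such phases, so there are at most $|S|\log_rk$ of them.

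*Case 4: $S\cap C=\emptyset$ and there is no abort.* The waiting time is at most the share, so the charge is at most twice the share.

*Case 5: there is an abort, and either $S\cap C=\emptyset$ or there is an heir of load at least $N/r$.* The part of $C'$ outside the subtree of $x$ has fewer than $N'/r+1$ vertices, so it is not the heir's tree. Hence $S\cap C'$ is empty or lies in the subtree of a single child of $x$.

By the choice of $x$, such a subtree has at most $(1-1/r)N'$ vertices. The root $u'$ of $C'$ therefore satisfies
$$n_S(u')\ge N'/r>N/(2r).$$
The proper ancestors of $u'$ in $C$ committed during the phase. They belong to no child phase, so they are not in $S$, and they satisfy the same bound. At every moment of the phase, $u'$ or one of these ancestors runs. Thus the share is at least $\varepsilon/(2r)$, and the charge is at most $2r(1+2\varepsilon)/\varepsilon$ times the share.

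Summing over all cases gives
$$\text{cost}\le\bigl[(1+2\varepsilon)(2+\log_rk)+2\varepsilon\log k\bigr]\,|S|+\frac{2r(1+2\varepsilon)}{\varepsilon}\,W_S(D).$$
With the stated parameters, $\log_rk=(1+o(1))\ln k/\ln\ln k$, while $\varepsilon\log k$ and $r/\varepsilon$ are both $O(\ln k/(\ln\ln k)^2)$. ∎

### 5.2 Arbitrary Abort Costs

The abort cost includes the work done before the conflict, so it can vary widely between transactions. We handle this by ranking the transactions once, at time $0$.

**Ranks.** Fix $r\ge2$ and an integer $j_0$ with $kr^{j_0}<2\min_vB_v$. Put $G_{j_0}=G$. For $j=j_0,j_0+1,\dots$, process the forest $G_j$ from the leaves upward, computing
$$h_j(v)=r^j+\sum_{c\text{ child of }v\text{ in }G_j}g_j(c),\qquad 
g_j(v)=\begin{cases}B_v&\text{if }h_j(v)\ge2B_v,\\ h_j(v)&\text{otherwise.}\end{cases}$$
In the first case, $v$ receives *rank* $j$. Deleting the vertices of rank $j$ from $G_j$ gives $G_{j+1}$.

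By induction, $g_j(v)\le h_j(v)\le kr^j$, so no vertex has rank $j_0$. Also $g_j(v)\le2B_v$, and
$$v\in G_j\ \Longrightarrow\ r^j<2rB_v .\tag{3}$$
Hence every vertex receives a rank. At most $\log_rk+2$ levels satisfy $2B_v/k\le r^j<2rB_v$, and the bounds $kr^j$ at lower levels sum to at most $4B_v$. Therefore
$$\sum_{j:\,v\in G_j}g_j(v)\le2(\log_rk+4)\,B_v.\tag{4}$$

**The Strategy.** For a proper descendant $w$ of $u$, let $x(u,w)$ be the topmost vertex of minimum rank on the path from $u$ to $w$, endpoints included. Every transaction has a counter, initially zero. While $w$ waits in a live tree with root $u$, it raises the counter of $x(u,w)$ at rate $1$. A live transaction $x$ is aborted when its counter reaches $B_x$.

**Theorem 6.** *On forests with arbitrary abort costs, this strategy has ratio at most $12(\log_rk+r+4)$. For $r=\max\{2,\sqrt{\log k}\}$, this is $O(\log k/\log\log k)$.*

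*Proof.* The final counters sum to the total waiting time, and this sum is at least $B(\text{victims})$. By (2), the cost is at most three times the sum. We define a set $X$ of small total abort cost, and then charge the counters outside $X$ to $W_S(D)$.

For $x\notin S$ of rank $j$, let $K(x)$ be its subtree in $G_j$, and let $T(x)$ be its subtree in $G_j-S$. No vertex of $K(x)$ was ranked at level $j-1$. Unrolling the recursion at that level gives
$$r^{j-1}|K(x)|\le h_{j-1}(x)<2B_x.\tag{5}$$

Let $X=X_1\cup X_2\cup X_3$, where a vertex $x$ of rank $j$ belongs to

- $X_1$ if it is the first vertex of rank $j$ on a downward path of $G_j$ that starts in $S$ (in particular, $S\subseteq X_1$);
- $X_2$ if $x\notin S$ and $r^j|T(x)|\le B_x$;
- $X_3$ if $x\notin S\cup X_2$ and $T(x)=\{x\}\ne K(x)$.

*The cost of $X_1$.* For $o\in S\cap G_j$, unrolling the recursion shows that the first vertices of rank $j$ on the downward paths from $o$ in $G_j$ have total abort cost at most $g_j(o)$. By (4), $B(X_1)\le2(\log_rk+4)B(S)$.

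*The cost of $X_2$.* Let $x\in X_2$ have rank $j$, and let $O(x)$ be the set of vertices of $S\cap G_j$ whose parent lies in $T(x)$. Since $g_j(x)=B_x$, telescoping gives
$$\sum_{v\in T(x)}\bigl(h_j(v)-g_j(v)\bigr)=r^j|T(x)|-B_x+\sum_{o\in O(x)}g_j(o)\le\sum_{o\in O(x)}g_j(o).$$
Every term on the left is nonnegative, and a vertex $v$ of rank $j$ contributes at least $B_v$.

Among the sets $T(x)$ with $x\in X_2$ of rank $j$, take the maximal ones. They are disjoint, have disjoint sets $O(x)$, and contain every member of $X_2$ of rank $j$. These members thus have total abort cost at most $\sum_{o\in S\cap G_j}g_j(o)$. Summing over $j$ and using (4) gives $B(X_2)\le2(\log_rk+4)B(S)$.

*The cost of $X_3$.* A vertex $x\in X_3$ of rank $j$ has a child $o\in S\cap G_j$. Since $x\notin X_2$, (3) gives $B_x<r^j<2rB_o$. Each $o$ has at most one parent, so $B(X_3)\le2rB(S)$.

*The other counters.* Fix $u$, and let $Y$ be the set of vertices outside $X$ of the form $x(u,w)$. Take $x\in Y$ of rank $j$. All vertices before $x$ on the path from $u$ have rank greater than $j$. This path avoids $S$, since otherwise $x\in X_1$. So the vertices of $T(x)\setminus\{u\}$ are counted by $n_S(u)$.

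The sets $T(x)$ for $x\in Y$ are disjoint. Indeed, if $x'\in Y$ is a proper descendant of $x$, then $x'$ has rank less than $j$. Thus $x'\notin G_j$, and $T(x)$ misses the whole subtree of $x'$.

Moreover, $|T(x)|\le2|T(x)\setminus\{u\}|$. This is clear for $x\ne u$. For $x=u$ we have $K(x)\ne\{x\}$, so $x\notin X$ forces $|T(x)|\ge2$.

Every $w$ with $x(u,w)=x$ lies in $K(x)$. By (5) and $x\notin X_2$, we have $|K(x)|<2r|T(x)|$. Summing over $Y$, at most $4r\,n_S(u)$ vertices $w$ have $x(u,w)\notin X$. Each pair $(u,w)$ raises a counter for time at most $D_u$. By (1), the counters outside $X$ sum to at most $4rW_S(D)$.

The counters in $X$ sum to at most $B(X)$. Hence
$$\text{cost}\le3\bigl(4(\log_rk+4)+2r\bigr)B(S)+12r\,W_S(D),$$
which proves the theorem. ∎

## 6 Analysis for General Acyclic Graphs

In this section all abort costs are $1$.

### 6.1 The Lower Bound

**Theorem 7.** *On acyclic graphs with $k$ transactions and equal abort costs, every randomized strategy has ratio $\Omega(k^{1/3})$.*

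*Proof.* Let $n=\lfloor(k/3)^{1/3}\rfloor$. There are $n$ layers, each with $n$ *gates*. Each gate has $n$ *workers*, which wait only for it. Each gate waits for all workers of all earlier layers. Finally, $n^3$ *observers* wait for all workers. This uses at most $3n^3$ transactions, and we pad with isolated ones.

In each layer, independently choose a uniformly random gate, and call it and its workers *slow*. Slow workers have remaining time $n^{-2}$, and all other transactions have remaining time $0$. If the slow gates are aborted at once, everything finishes by time $n^{-2}$. So $\mathrm{OPT}\le n+3n^3/n^2=4n$.

Fix a deterministic strategy. Let $\sigma_i$ be the moment at which the last slow worker of layers $1,\dots,i$ leaves, and let $\sigma_0$ be the start. No gate of layer $i$ can commit before $\sigma_{i-1}$.

Fix the choices outside layer $i$, and consider a reference execution in which layer $i$ has no slow workers. List, in order, the gates of layer $i$ that it aborts before $\sigma_{i-1}$. The real execution agrees with this one until either $\sigma_{i-1}$ is reached or the slow gate of layer $i$ is aborted.

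Call layer $i$ *hidden* if its slow gate is not among the first $\lfloor n/2\rfloor$ entries of the list. This has probability at least $1/2$. In a hidden layer, the slow gate either appears later on the list or stays live until $\sigma_{i-1}$. Hence one of the following holds:

1. more than $n/2$ gates of the layer are aborted;
2. all $n$ slow workers of the layer are aborted;
3. some slow worker of the layer runs for time $n^{-2}$ within $[\sigma_{i-1},\sigma_i]$.

If at least half of the observers are aborted, the cost is at least $n^3/2\ge n^2/2$. Otherwise each occurrence of the third alternative adds $n/2$ to the observers' waiting time, and these occurrences do not overlap in time.

In either case the cost is at least $n/2$ times the number of hidden layers. Its expectation is at least $n^2/4$, so Yao's principle gives ratio at least $n/16$. ∎

### 6.2 The Upper Bound

**Theorem 8.** *On acyclic graphs with $k$ transactions and equal abort costs, there is a deterministic strategy, with unrestricted computation, of ratio $O(k^{1/3}\log^{4/3}k)$.*

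Call the number of aborts plus the waiting time the *net cost*. The next two lemmas concern instances with at most $k$ transactions and remaining times in $[0,1]$. Both assume a known integer $s\ge1$ with $\mathrm{OPT}\le s$.

**Lemma 9.** *Such an instance can be resolved deterministically with net cost $O(\sqrt{sk\log k})$.*

*Proof.* Let $\Phi(d)=\min_S(|S|+W_S(d))$. Taking the union of two minimizers shows that $\Phi(d+d')\le\Phi(d)+\Phi(d')$.

Put $\ell=\lceil2\log k\rceil$ and $t=\sqrt{sk\ell}$. We construct a vector $Z$ without knowing $D$. Initially $Z_v=k^{-2}$ for all $v$, so $\Phi(Z)\le W_\emptyset(Z)\le1$. As long as some $d$ with entries in $[0,1]$ has $\Phi(d)\le s$ and exceeds $Z$ in more than $t$ coordinates, replace $Z$ by $Z+d$.

Each step at least doubles more than $t$ coordinates that were below $1$. This can happen to a given coordinate at most $\ell$ times. So there are at most $k\ell/t$ steps, and finally
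$$\Phi(Z)\le1+sk\ell/t=1+t.$$
By the stopping condition, the true vector $D$ exceeds $Z$ in at most $t$ coordinates.

Abort a minimizer $S$ for $\Phi(Z)$. Afterwards, abort any $v$ that has run for $Z_v$ without committing. There are at most $t$ aborts of the second kind, and by Lemma 1 the waiting time is at most $W_S(Z)$. The net cost is at most $\Phi(Z)+t\le1+2t$. ∎

**Lemma 10.** *Such an instance can be resolved deterministically with net cost $O(s^2\log^3k)$.*

*Proof.* We maintain a family $\mathcal H$ of candidates, initially all sets of at most $s$ transactions. A set $S$ *separates* an ordered pair $(u,v)$ of distinct transactions if $G-S$ has no path from $u$ to $v$. This includes the case that $u$ or $v$ lies in $S$. Let $\lambda=\lfloor\log k\rfloor+1$, and call a pair *suspect* if at least a $1/(4\lambda)$ fraction of $\mathcal H$ separates it.

We repeat the following round.

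1. Choose $O(\lambda\log k)$ candidates such that each suspect pair is separated by one of them. Abort all their live members.
2. Wait until the waiting time in this round reaches $2s$. If all waiting ends first, stop.
3. Let $d_v$ be the time for which $v$ ran in this round. Discard every candidate $S$ with $W_S(d)>s$.

Step 1 can be done greedily: by averaging, some candidate always separates a $1/(4\lambda)$ fraction of the remaining suspect pairs. An optimal set is never discarded, because $d\le D$.

We claim that a completed round discards at least half of $\mathcal H$. Initially $|\mathcal H|\le(k+1)^s$, so the claim gives $O(s\log k)$ rounds. Each has net cost $O(s\log^2k)$, and the lemma follows.

To prove the claim, let $\tau_w$ be the waiting time of $w$ in the round, so that $\sum_w\tau_w=2s$. For $\tau_w>0$, Lemma 1 gives a path $v_1,\dots,v_n,w$ and weights $0\le e_i\le d_{v_i}$ with $\sum_ie_i=\tau_w$. This path avoids all candidates chosen in step 1. Hence no pair of its vertices, taken in path order, is suspect.

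Arrange $v_1,\dots,v_n$ in a balanced binary search tree by index, so that each has at most $\lambda-1$ proper ancestors. Given a candidate $S$, call $v_i$ *good* if $S$ separates neither $(v_i,w)$ nor any pair formed, in path order, by $v_i$ and one of its proper ancestors. For a uniformly random $S\in\mathcal H$, each $v_i$ is good with probability at least $3/4$.

If $v_i$ and $v_j$ are good and $i<j$, then $G-S$ has a path from $v_i$ to $v_j$ through their lowest common ancestor. Each good vertex also reaches $w$ in $G-S$. Since $G$ is acyclic, all good vertices lie on a single path of $G-S$ ending at $w$.

Summing over $w$, we see that $W_S(d)$ is at least the total weight of the good vertices. The total weight of all vertices is $2s$, and the expected weight of those that are not good is at most $s/2$. By Markov's inequality, the latter weight is below $s$ for at least half of the candidates. These have $W_S(d)>s$ and are discarded. ∎

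*Proof of Theorem 8.* We first bound the net cost when all remaining times lie in $[0,1]$. Abort nothing until the total waiting time reaches $1$. If it never does, the execution is optimal. Otherwise $\mathrm{OPT}\ge1$.

In that case, for $s=1,2,4,\dots$, apply to the residual instance whichever of the two lemmas has the smaller bound. That bound is $O(s)$ times
$$\min\Bigl\{s\log^3k,\ \sqrt{\tfrac{k\log k}{s}}\Bigr\}\le\bigl(s\log^3k\bigr)^{1/3}\Bigl(\tfrac{k\log k}{s}\Bigr)^{1/3}=k^{1/3}\log^{4/3}k.$$
Move to the next $s$ if the bound is about to be exceeded or the candidates run out.

A residual instance is an induced subgraph with no larger remaining times. By Lemma 2, its optimum is at most $\mathrm{OPT}$. So the process ends with $s<2\,\mathrm{OPT}$, and its total net cost is $O(k^{1/3}\log^{4/3}k)\cdot\mathrm{OPT}$.

For arbitrary $D$, follow this strategy before time $1$. At time $1$, abort all transactions that are still waiting, and abort nothing afterwards. Before time $1$, the execution is the same as for the remaining times $\min\{D_v,1\}$, whose optimum is at most $\mathrm{OPT}$.

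Each abort before time $1$ costs at most $2$. Each abort at time $1$ costs $1$, which equals the time its victim has already waited. The true cost is therefore at most twice the net cost incurred before time $1$. ∎

## 7 Conclusion

When a conflict chain is followed to its end, the choice of victim changes the competitive ratio from polynomial to sublogarithmic. For forests we determined the optimal ratio up to a factor $1+o(1)$ with equal abort costs, and up to a constant factor with arbitrary costs. For general acyclic graphs with equal costs we determined the exponent, $1/3$.

A gap of $\log^{4/3}k$ remains for general graphs, and we do not know whether the upper bound can be achieved in polynomial time. Our strategies also rely on a known graph that does not grow. Extending them to new arrivals, and to restarted transactions that rejoin the graph, remains open.
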